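# A Short Proof of a Corrected Detection Guarantee for Linear Time-Varying Dynamic Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Watermarking checks the measurements of a control system by adding a private random signal to its input. For linear time-varying (LTV) systems with Gaussian noise, bounded coefficients, and a contractive controller and observer, Porter et al. state that two asymptotic tests expose every generalized replay attack of non-zero power. Their proof rests on a long chain of intermediate limit theorems. Moreover, the statement is false as printed, because its condition on the visibility of the watermark is too weak.

This paper gives two scalar counterexamples and a short, self-contained proof of the corrected theorem. The original tests are shown to work when the normalized input response at the tested delay does not average to zero and the responses at shorter delays vanish in mean norm. The original visibility condition is shown to suffice if the weight and delay of the correlation test are changed instead. The proof replaces both tests by their expectations and then examines a finite window of the observer.

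## I. Introduction

A detector for a cyber-physical system should accept honest measurements and reject any attack that alters them persistently. Porter et al. [1, Theorem IV.3] state such a guarantee for LTV systems in which an input may take several steps to reach the output. The aim of this paper is to simplify its proof. The printed statement has counterexamples, so it cannot be proved in full. We therefore correct its visibility condition and leave the system, the attack model, the tests, and the conclusion as they are.

### A. Dynamic Watermarking

Mo and Sinopoli [3] proposed a private excitation as a defense against replay attacks. Satchidanandan and Kumar [4] gave tests that only attacks of zero power can pass, for several classes of linear time-invariant (LTI) systems. Hespanhol et al. [5] treated general LTI systems under generalized replay attacks by delaying the watermark in the correlation test. LTV systems were then considered with a delay of one step in [2] and with a general delay in [1]. Statistical tests for networked LTV systems followed in [6]. For a different, spectral detector, it has been remarked that time variation can cancel a watermark on average [7, Appendix C.2].

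### B. Existing Proof

To our knowledge, the only existing argument for the LTV guarantee is that of [1] and [2], which we cite in their arXiv versions. It has two stages. The correlation test is first used to show that the attacker does not rescale the true measurement [1, Theorem IV.4]. The covariance test is then used to show that the rest of the attack has zero power. This second stage takes four theorems [2, Theorems III.8–III.11] and handles the attacker's false state and false sensor noise separately. Both stages draw on an appendix of auto-correlation bounds and rules for cancelling terms inside limits in probability.

We keep the two stages, which appear in [5] together with the idea of computing expectations. We also keep the splitting of the observer error from [2].

### C. Contributions

This paper makes two contributions. First, it shows that the visibility condition of [1] fails in two separate ways and repairs it. Second, it proves the repaired guarantee in three short steps.

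1. A classical property of Gaussian quadratic forms turns both tests into statements about expectations. No law of large numbers is then needed for the attacked system.
2. One recursion gives the expected value of the correlation test.
3. One orthogonality inequality bounds the whole remaining attack by its effect on the residual. Together with step 1, this replaces the four theorems of the second stage.

Section II fixes notation and Section III gives the model. Section IV presents the counterexamples and the corrected guarantee, and Section V concludes. The proofs are in the Appendix and use no result from [1] or [2].

## II. Notation

The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$. Time averages are abbreviated as
$$\langle a_n\rangle_i=\frac1i\sum_{n=0}^{i-1}a_n ,$$
and their limits are taken as $i\to\infty$. Limits in probability are written p-lim. For square matrices $X_n$, set $X_{(n,m)}=X_n\cdots X_m$ when $n\ge m$, and $X_{(n,n+1)}=I$. Quantities with a negative time index are zero. The letter $c$ stands for a finite constant that may change between lines but depends on no time index or window length.

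## III. LTV System and Attack Model

This section recalls the setting of [1]. The plant and its observer are
$$x_{n+1}=A_nx_n+B_nK_n\hat x_n+B_ne_n+w_n,\tag{1}$$
$$y_n=C_nx_n+z_n+v_n,\tag{2}$$
$$\hat x_{n+1}=\bar A_n\hat x_n+B_ne_n+L_n\rho_n,\tag{3}$$
with $x_0=\hat x_0=0\in\mathbb R^p$ and $\bar A_n=A_n+B_nK_n$. Here $e_n\in\mathbb R^q$ is the watermark, $v_n\in\mathbb R^r$ is the attack, and $\rho_n=C_n\hat x_n-y_n$ is the *measurement residual*. With $\underline A_n=A_n+L_nC_n$, the observer error $\delta_n=\hat x_n-x_n$ obeys
$$\delta_{n+1}=\underline A_n\delta_n-w_n-L_n(z_n+v_n)=A_n\delta_n+L_n\rho_n-w_n.\tag{4}$$
Let $\Sigma_{\delta,n}$ be the covariance of $\delta_n$ in the absence of an attack, and let $\Sigma_{z,n}$ be the covariance of $z_n$. The residual is normalized by
$$V_n=(C_n\Sigma_{\delta,n}C_n^\top+\Sigma_{z,n})^{-1/2}.\tag{5}$$

A *generalized replay attack* with constant scaling factor $\alpha\in\mathbb R$ has the form
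$$v_n=\alpha(C_nx_n+z_n)+C_n\xi_n+\zeta_n,\tag{6}$$
$$\xi_{n+1}=\bar A_n\xi_n+\omega_n.\tag{7}$$
Its *asymptotic power* is $\operatorname{p-lim}\langle\|v_n\|^2\rangle_i$.

The noises $e_n,w_n,z_n,\omega_n,\zeta_n$ are centered Gaussian vectors, independent of one another and across time. Their covariances are $\Sigma_e,\Sigma_{w,n},\Sigma_{z,n},\Sigma_{\omega,n},\Sigma_{\zeta,n}$. The initial false state $\xi_0$ may be any constant or Gaussian vector independent of the noises. The following assumption collects [1, Assumptions III.1, III.3, and III.4] and is in force throughout.

**Assumption III.1.** The covariances $\Sigma_e,\Sigma_{w,n},\Sigma_{z,n}$ are invertible. The matrices $B_n,C_n,L_n,V_n$ and all the covariances named above are bounded in $n$. For some $\eta\in(0,1)$, both $\|\bar A_n\|\le\eta$ and $\|\underline A_n\|\le\eta$ for all $n$.

Note that $A_n=\underline A_n-L_nC_n$ and $V_n^{-1}$ are then bounded too. Neither the open-loop plant nor the attacked closed loop is required to be stable.

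## IV. Asymptotic Tests

This section first shows why the guarantee of [1] needs a correction and then states the corrected version. Both are expressed through the response of the output to an input applied $k\ge1$ steps earlier,
$$H_{n,k}=C_n\bar A_{(n-1,n-k+1)}B_{n-k}.\tag{8}$$

### A. Previous Guarantee

**Claim IV.1** ([1, Theorem IV.3]). Suppose that
$$\lim\,\langle H_{n,\kappa}\rangle_i\ne0\tag{9}$$
for some delay $\kappa$, and take the least such $\kappa$. In the absence of an attack,
$$\operatorname{p-lim}\,\langle V_n\rho_ne_{n-\kappa}^\top\rangle_i=0,\tag{C1}$$
$$\operatorname{p-lim}\,\langle V_n\rho_n\rho_n^\top V_n^\top\rangle_i=I_r.\tag{C2}$$
Under an attack (6)–(7) of non-zero asymptotic power, at least one of (C1) and (C2) fails.

The last sentence of the claim is false. Consider scalar systems with
$$C_n=1,\quad K_n=0,\quad L_n=-A_n,\quad\Sigma_e=1,\quad\Sigma_{w,n}=2B_n^2,$$
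and the attack given by
$$\alpha=-1,\quad\xi_0=0,\quad\Sigma_{\omega,n}=B_n^2,\quad\Sigma_{\zeta,n}=\Sigma_{z,n}.$$
Then $\bar A_n=A_n$, $\underline A_n=0$, and $\hat x_{n+1}=A_ny_n+B_ne_n$. Hence
$$\rho_n=\begin{cases}-w_{n-1}+A_{n-1}z_{n-1}-z_n&\text{without the attack},\\ B_{n-1}e_{n-1}-\omega_{n-1}+A_{n-1}\zeta_{n-1}-\zeta_n&\text{with the attack}.\end{cases}\tag{10}$$
The two sequences have the same law, so $\mathbb E[(V_n\rho_n)^2]=1$ under the attack as well. The attack itself is $v_n=d_n+\zeta_n-z_n$, where $d_n=\xi_n-x_n$ satisfies
$$d_{n+1}=A_nd_n+(\omega_n-B_ne_n-w_n),$$
and the term in parentheses has variance $4B_n^2$.

Both examples below satisfy Assumption III.1. In both, the covariances of $(\rho_n,v_n,e_{n-\kappa})$ decay geometrically in the time difference. By Lemma A.1, each limit in probability therefore equals the limit of the expectations. In particular, (C2) holds.

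**Example IV.2.** Let $A_n=0$. Let $B_n=2$ for even $n$ and $B_n=-1$ for odd $n$, and let $\Sigma_{z,n}=B_{n+1}^2$. Since $\langle H_{n,1}\rangle_i\to1/2$, the delay is $\kappa=1$. For $n\ge1$ we have $V_n=1/(\sqrt3\,|B_{n-1}|)$, so
$$\mathbb E[V_n\rho_ne_{n-1}]=(-1)^{n-1}/\sqrt3 .$$
Thus (C1) holds. However, $\mathbb E[v_n^2]=6B_{n-1}^2$ for $n\ge1$, so the attack has power $15$.

Here the normalization cancels the correlation that (9) was meant to provide. Because $\kappa=1$, the example also applies to [2, Theorem III.6].

**Example IV.3.** Let $A_n=(-1)^n/2$, $B_n=(-1)^n$, and $\Sigma_{z,n}=1$. For $n\ge2$,
$$H_{n,1}=(-1)^{n-1},\qquad H_{n,2}=-1/2,\qquad V_n=2/\sqrt{13},$$
so $\kappa=2$. By (10), $\rho_n$ is independent of $e_{n-2}$, and (C1) holds. However, $\mathbb E[d_n^2]\to16/3$, so the attack has power $22/3$.

Here the normalization is constant. The response at delay one averages to zero without being small, and the observer feeds it back so as to cancel the response at delay two.

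### B. Corrected Guarantee

It takes no extra work to allow any bounded deterministic weights $W_n$ with $r$ columns in the correlation test:
$$\operatorname{p-lim}\,\langle W_n\rho_ne_{n-\kappa}^\top\rangle_i=0.\tag{CW}$$
The choice $W_n=V_n$ is exactly (C1). Condition (9) is replaced by the following.

**Assumption IV.4.** The delay $\kappa\ge1$ and the weights satisfy
$$\langle W_nH_{n,\kappa}\rangle_i\not\to0,\tag{V1}$$
$$\langle\|H_{n,k}\|\rangle_i\to0\quad\text{for }1\le k<\kappa.\tag{V2}$$

The average in (V1) need not converge, and (V2) is vacuous when $\kappa=1$. For $W_n=V_n$, Example IV.2 violates only (V1) and Example IV.3 violates only (V2). Neither condition can therefore be dropped from the next theorem.

**Theorem IV.5.** Let the system (1)–(3) satisfy Assumption III.1. Fix $\kappa\ge1$ and bounded deterministic weights $W_n$.

(a) In the absence of an attack, (CW) and (C2) hold.

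(b) Suppose Assumption IV.4 also holds. If (CW) and (C2) are satisfied under an attack (6)–(7), then $\alpha=0$, and the asymptotic power exists and is zero.

This recovers Claim IV.1, with its own tests and delay, whenever (V2) holds and at least one of $V_n$ and $H_{n,\kappa}$ converges. That includes every LTI system covered by the claim. Indeed, let $H\ne0$ be the limit in (9). In either case $\langle V_n(H_{n,\kappa}-H)\rangle_i\to0$. Also $\operatorname{tr}(H^\top V_nH)$ is bounded below by a positive constant, because $V_n$ is positive definite with bounded inverse. Hence (V1) holds for $W_n=V_n$.

Alternatively, every hypothesis of Claim IV.1 can be left unchanged if the correlation test is replaced by a matched filter.

**Corollary IV.6.** Suppose Assumption III.1 holds and (9) holds for some delay. Let $\kappa$ instead be the least $k$ with $\langle\|H_{n,k}\|\rangle_i\not\to0$, and let $W_n=H_{n,\kappa}^\top$. Then (CW) and (C2) hold in the absence of an attack, and no attack (6)–(7) of non-zero asymptotic power satisfies both.

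Theorem IV.5(b) follows from two results that need no visibility condition. To state the first, set $\Gamma_{n,k}=0$ for $n<k$, and for $n\ge k\ge1$ define
$$\Gamma_{n,k}=H_{n,k}+\sum_{j=1}^{k-1}N_{n,j}\Gamma_{n-j,k-j},\tag{11}$$
where
$$N_{n,j}=C_n\big[(1+\alpha)A_{(n-1,n-j+1)}-\alpha\bar A_{(n-1,n-j+1)}\big]L_{n-j}.$$

**Theorem IV.7.** Under Assumption III.1 and an attack (6)–(7),
$$\mathbb E[\rho_ne_{n-k}^\top]=-\alpha\Gamma_{n,k}\Sigma_e .$$
Moreover, (CW) implies $\alpha\langle W_n\Gamma_{n,\kappa}\rangle_i\to0$.

**Theorem IV.8.** Under Assumption III.1 and an attack (6)–(7) with $\alpha=0$, (C2) implies $\langle\mathbb E\|v_n\|^2\rangle_i\to0$.

These two theorems also cover every case in which the argument of [1] goes through. Its appendix discards the contribution of $\Gamma_{n,\kappa}-H_{n,\kappa}$ to the correlation test, and then uses $\langle V_nH_{n,\kappa}\rangle_i\not\to0$. The examples show that neither step follows from (9). Whenever both steps are valid, $\langle V_n\Gamma_{n,\kappa}\rangle_i\not\to0$, and Theorems IV.7 and IV.8 give the conclusion of Claim IV.1 even if (V2) fails.

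## V. Conclusion

An input response with a non-zero time average does not ensure that the tests of [1] detect generalized replay attacks. Under the standing Gaussian, boundedness, and contraction assumptions, the guarantee holds for those tests once (V1) and (V2) are imposed. It holds under the original visibility condition once the weight and delay of the correlation test are matched to the system. One short argument about second moments proves both versions.

## Appendix

### A. Two Gaussian Facts

Both lemmas are classical. The second is the quadratic case of a general property of Gaussian polynomials [8], [9, Chapter 6].

**Lemma A.1.** Let $(a_n,b_n)_{n\ge0}$ be a centered Gaussian process in $\mathbb R^2$ whose covariances between times $n$ and $m$ are at most $c\eta^{|n-m|}$ in absolute value. Then $\operatorname{p-lim}\langle a_nb_n-\mathbb E[a_nb_n]\rangle_i=0$.

*Proof.* Isserlis' formula for Gaussian fourth moments gives
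$$\operatorname{Cov}(a_nb_n,a_mb_m)=\mathbb E[a_na_m]\,\mathbb E[b_nb_m]+\mathbb E[a_nb_m]\,\mathbb E[b_na_m].$$
Hence $\operatorname{Var}\langle a_nb_n\rangle_i\le c/i$, and Chebyshev's inequality applies. ∎

**Lemma A.2.** Let each $Q_i$ be a real polynomial of degree at most two in finitely many jointly Gaussian variables. If $Q_i$ converges in probability to a constant, then $\mathbb E[Q_i]$ converges to that constant.

*Proof.* Diagonalize to write $Q_i=b+\sum_j(\lambda_jg_j^2+\mu_jg_j)$, with independent standard Gaussians $g_j$ and coefficients depending on $i$. Put $\Lambda_i=\sum_j\lambda_j^2$ and $M_i=\sum_j\mu_j^2$. The Gaussian integral gives
$$\big|\mathbb E\exp(\sqrt{-1}\,Q_i)\big|=\prod_j\frac{\exp\big(-\mu_j^2/(2+8\lambda_j^2)\big)}{(1+4\lambda_j^2)^{1/4}}\le\frac{\exp\big(-M_i/(2+8\Lambda_i)\big)}{(1+4\Lambda_i)^{1/4}}.$$
The left side tends to $1$, so $\Lambda_i\to0$ and then $M_i\to0$. Thus $\operatorname{Var}Q_i=2\Lambda_i+M_i\to0$. It follows that $Q_i-\mathbb E[Q_i]\to0$ in probability, which gives the claim. ∎

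Every signal in (1)–(7) is a linear function of $\xi_0$ and finitely many noise vectors. Lemma A.2 therefore applies to each entry of (CW) and (C2), whether or not the attacked loop is stable.

### B. The Correlation Test

*Proof (Theorem IV.7).* Substituting $x_n=\hat x_n-\delta_n$ into (2) and (6) gives
$$\rho_n=(1+\alpha)(C_n\delta_n-z_n)-\alpha C_n\hat x_n-C_n\xi_n-\zeta_n.\tag{12}$$
Let $R_{n,k}=\mathbb E[\rho_ne_{n-k}^\top]$ for $n\ge k\ge1$. The vector $e_{n-k}$ is independent of $\hat x_{n-k}$, $\delta_{n-k}$, $\rho_{n-k}$, $\xi_n$, and all other noise vectors. Iterating (3) and the second form of (4) from time $n-k$ therefore yields
$$\mathbb E[\hat x_ne_{n-k}^\top]=\bar A_{(n-1,n-k+1)}B_{n-k}\Sigma_e+\sum_{j=1}^{k-1}\bar A_{(n-1,n-j+1)}L_{n-j}R_{n-j,k-j},$$
$$\mathbb E[\delta_ne_{n-k}^\top]=\sum_{j=1}^{k-1}A_{(n-1,n-j+1)}L_{n-j}R_{n-j,k-j}.$$
By (12),
$$R_{n,k}=-\alpha H_{n,k}\Sigma_e+\sum_{j=1}^{k-1}N_{n,j}R_{n-j,k-j}.$$
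Comparison with (11) gives $R_{n,k}=-\alpha\Gamma_{n,k}\Sigma_e$ by induction on $k$. The second assertion follows from Lemma A.2 and the invertibility of $\Sigma_e$. ∎

### C. The Covariance Test

The observer cannot cancel noise that the attacker has not yet drawn, while the false state forgets old noise geometrically. The proof combines these facts through the usual prediction-theory splitting of a signal into old and fresh parts.

*Proof (Theorem IV.8).* Define the attack's contributions to the observer error and to the residual by $\hat\delta_0=0$ and
$$\hat\rho_n=C_n\hat\delta_n-v_n,\qquad\hat\delta_{n+1}=\underline A_n\hat\delta_n-L_nv_n=A_n\hat\delta_n+L_n\hat\rho_n.\tag{13}$$
By (4), $\rho_n-\hat\rho_n$ is the residual of the unattacked system. It is centered, has covariance $V_n^{-2}$, and depends only on $w$ and $z$. Since $\alpha=0$, the vector $\hat\rho_n$ depends only on $\xi_0$, $\omega$, and $\zeta$. Hence
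$$\mathbb E\|V_n\rho_n\|^2=r+\mathbb E\|V_n\hat\rho_n\|^2 .$$
Apply Lemma A.2 to the trace of (C2). Because $V_n^{-1}$ is bounded, this gives
$$\langle\mathbb E\|\hat\rho_n\|^2\rangle_i\to0.\tag{14}$$

Fix a window length $m\ge1$ and let $n\ge m$. Iterating (7) and the last form of (13) over the window expresses the attack in two ways:
$$v_n=C_n\bar A_{(n-1,n-m)}\xi_{n-m}+f_n=C_nA_{(n-1,n-m)}\hat\delta_{n-m}+s_n,\tag{15}$$
where
$$f_n=\zeta_n+\sum_{j=1}^mC_n\bar A_{(n-1,n-j+1)}\omega_{n-j},$$
$$s_n=-\hat\rho_n+\sum_{j=1}^mC_nA_{(n-1,n-j+1)}L_{n-j}\hat\rho_{n-j}.$$
The pair $(\xi_{n-m},\hat\delta_{n-m})$ depends only on $\xi_0$ and on noises with index below $n-m$. The centered vector $f_n$ is therefore independent of this pair. By (15), $s_n-f_n$ is a function of the pair, so
$$\mathbb E\|s_n\|^2=\mathbb E\|f_n\|^2+\mathbb E\|s_n-f_n\|^2\ge\mathbb E\|f_n\|^2 .$$

The second moments of $\xi_n$ are bounded, by (7) and Assumption III.1. The first expression in (15) thus gives
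$$\mathbb E\|v_n\|^2\le c\eta^{2m}+\mathbb E\|f_n\|^2\le c\eta^{2m}+\mathbb E\|s_n\|^2\le c\eta^{2m}+c_m\sum_{j=0}^m\mathbb E\|\hat\rho_{n-j}\|^2,$$
where $c_m$ depends on $m$ but not on $n$. Averaging over $n$ and using (14),
$$\limsup_{i\to\infty}\,\langle\mathbb E\|v_n\|^2\rangle_i\le c\eta^{2m}.$$
Letting $m\to\infty$ finishes the proof. ∎

### D. The Guarantee

*Proof (Theorem IV.5).* (a) Without an attack, (4) gives
$$\rho_n=-z_n-\sum_{t=0}^{n-1}C_n\underline A_{(n-1,t+1)}(w_t+L_tz_t).$$
Thus $\mathbb E[\rho_ne_{n-\kappa}^\top]=0$, and $V_n\rho_n$ has covariance $I_r$ by (5). In each of $V_n\rho_n$, $W_n\rho_n$, and $e_{n-\kappa}$, the noise drawn at time $t\le n$ has a coefficient of norm at most $c\eta^{n-t}$. Covariances between times $n$ and $m$ are therefore bounded by
$$c\sum_{t\le\min(n,m)}\eta^{n+m-2t}\le c\eta^{|n-m|}.$$
Lemma A.1, applied entrywise, gives (CW) and (C2).

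(b) For each fixed $j$, the matrices $N_{n,j}$ are bounded in $n$. By (11), (V2), and induction on $k$, we have $\langle\|\Gamma_{n,k}\|\rangle_i\to0$ for $k<\kappa$. One more use of (11) gives $\langle\|\Gamma_{n,\kappa}-H_{n,\kappa}\|\rangle_i\to0$. Since $W_n$ is bounded, (V1) implies $\langle W_n\Gamma_{n,\kappa}\rangle_i\not\to0$. Theorem IV.7 now forces $\alpha=0$. Theorem IV.8 and Markov's inequality then give $\operatorname{p-lim}\langle\|v_n\|^2\rangle_i=0$. ∎

*Proof (Corollary IV.6).* The delay exists by (9), and (V2) holds by its minimality. The weights are bounded, and
$$\operatorname{tr}\langle H_{n,\kappa}^\top H_{n,\kappa}\rangle_i\ge\langle\|H_{n,\kappa}\|\rangle_i^2\not\to0,$$
which gives (V1). Theorem IV.5 now applies. ∎
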